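# Near-optimal distributed $\mathscr H_2$ control with few communication signals for interconnected linear discrete-time systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dissipativity-based synthesis yields distributed $\mathscr H_2$ controllers with three communication channels per physical channel, but it does not bound their distance to the optimum. We ask how many signals near-optimal output feedback requires. Consider a stable interconnected system on an arbitrary connected graph, with a regular $\mathscr H_2$ problem of condition number $\kappa$. Let the communication links have a common delay that does not exceed the delay of the physical couplings. We prove that a linear time-invariant controller comes within a factor $1+\varepsilon$ of the optimum for unlimited bandwidth, while a subsystem with $n$ physical channels originates only $O(n\log\kappa\,(\varepsilon^{-1}+\log\kappa))$ scalar signals, which the others relay. The implied constant is absolute. For delay-free links, the optimum is the centralized one. An example with two subsystems shows that, for large $\kappa$ and $\varepsilon\le1/\log\kappa$, this count is sharp among linear time-invariant controllers. It also shows that three channels per physical channel can lose an unbounded factor. We further bound the total load per edge on trees and, under an additional gain bound, on arbitrary graphs.

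## 1. Introduction

The areas of a power grid or the units of a chemical plant may each have hundreds of sensors and actuators, yet they interact through a few physical signals. It is natural to expect that the communication needed to control them depends on the size of these interfaces rather than on the size of the subsystems.

Dissipativity-based synthesis produces controllers of this kind. Langbort et al. (2004) derived linear matrix inequalities (LMIs) for a distributed $\mathscr H_\infty$ controller that uses $3n_{ij}$ channels on an edge with $n_{ij}$ physical channels. Steentjes et al. (2020), the starting point of this paper, obtained convex conditions with the same channel count for the discrete-time $\mathscr H_2$ problem. These conditions are only sufficient for performance. In their oscillator example, the distributed controller attains an $\mathscr H_2$ norm of $0.22$ and a centralized one attains $0.18$. This leaves open whether the architecture itself limits performance.

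Optimal controllers are available when only delays are constrained. The problem is convex if information travels at least as fast as the physical interaction (Rotkowitz and Lall, 2006), and Lamperski and Doyle (2015) and Vamsi and Elia (2016) gave solutions. These do not restrict the dimension of the messages. For state feedback, Shin et al. (2023) and Zhou and Matias (2026) bounded how far information must travel for near-optimality, under growth conditions on the graph.

The dimension of a message is a matter of rank. Madjidian and Mirkin (2014) found coordination problems for identical agents whose optimal controller is diagonal plus low rank. Aspeel et al. (2023) reduced the number of messages over a finite horizon by rank minimization, and Rice and Verhaegen (2009) used low-rank approximation to design controllers for strings. The closest a priori bounds are those of Massei and Saluzzi (2024). They proved that off-diagonal singular values of continuous-time Riccati solutions decay, under conditions on numerical ranges. We know of no such bound for general output feedback, or in the presence of communication delays.

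In this paper we prove one. For stable, regular problems whose links are at least as fast as the physical couplings, a subsystem with $n$ physical channels needs to originate at most
$$
C\,n\log\kappa\,\big(\varepsilon^{-1}+\log\kappa\big)
$$
scalar signals for a relative loss of $\varepsilon$ (Theorem 3.2). In the standard LQG normalization, $\log\kappa$ is essentially the peak gain of the plant in decibels. The graph, the delay, the state dimensions and the numbers of sensors and actuators do not otherwise enter. Conversely, linear time-invariant (LTI) controllers may need a multiple of $n\varepsilon^{-1}\log\kappa$ signals (Theorem 4.1). The results concern what an architecture can achieve: the local controller orders are not restricted, and the design uses the global model.

Section 2 describes the problem and develops low-rank approximation under a causality constraint. Section 3 constructs the controller, bounds the load per edge, and treats singular problems and plants that must first be stabilized. Section 4 contains the lower bound, and Section 5 concludes.

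### Basic nomenclature

Transfer matrices are functions of the delay variable $\lambda=z^{-1}$, and $\int$ is the average over the unit circle. A matrix $M$ has singular values $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ and Schatten norms $|M|_p$. The space $\mathscr L_2$ has the norm $\|F\|=(\int|F|_2^2)^{1/2}$. Its causal subspace is $\mathscr H_2$, with orthogonal projection $\Pi$. We write $\|F\|_\infty=\operatorname{ess\,sup}\sigma_1(F)$, and call $U$ a *unit* if $U,U^{-1}\in\mathscr H_\infty$.

Ranks, ranges and matrix inequalities are understood pointwise, almost everywhere on the circle. The letter $C$ denotes positive absolute constants, which may change between occurrences and never depend on matrix sizes.

## 2. Preliminaries

We use the model of Langbort et al. (2004) and Steentjes et al. (2020). Each vertex $i$ of a connected graph with vertex set $V$, $|V|=L\ge2$, carries a real finite-dimensional LTI subsystem
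$$
\mathcal P_i:\ (s_i,d_i,u_i)\mapsto(o_i,z_i,y_i).
$$
Here $d_i$ is the disturbance, $u_i$ the control input, $z_i$ the performance output and $y_i$ the measurement. There is no direct feedthrough from $u_i$ to $y_i$. Neighbours are coupled by $s_{ij}=o_{ji}\in\mathbb R^{n_{ij}}$, with $n_{ij}=n_{ji}\ge1$, and $n_{ij}=0$ for other pairs. In stacked form, $s=\Delta o$ with a permutation matrix $\Delta$. For $\mathsf S\subseteq V$, put
$$
n(\mathsf S):=\sum_{i\in\mathsf S,\ j\notin\mathsf S}n_{ij},\qquad n_i:=n(\{i\}).
$$

A *distributed controller* consists of real finite-dimensional LTI systems $\mathcal C_i:(s_i^{\mathcal C},y_i)\mapsto(o_i^{\mathcal C},u_i)$, linked along the same edges by
$$
s^{\mathcal C}_{ij}(k)=o^{\mathcal C}_{ji}(k-t)\in\mathbb R^{n^{\mathcal C}_{ij}}.
$$
The link delay $t\ge0$ is a fixed integer, and the two papers above correspond to $t=0$. A controller is *stabilizing* if the closed loop is well-posed and asymptotically stable (AS). Its *cost* is the squared $\mathscr H_2$ norm from $d$ to $z$.

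**Assumption 2.1.** (a) For every $i$, the transfer matrix of $\mathcal P_i$ from $(s_i,u_i)$ to $o_i$ contains a delay of at least $t$ steps. (b) The interconnected system $\mathcal P$ is well-posed and AS.

Part (a) is void for $t=0$. Part (b) is relaxed in Section 3.4.

Insert an auxiliary input $e$ through $s=\Delta o+e$, and let $G$ be the transfer matrix from $(e,d,u)$ to $(o,z,y)$. Put $T_1=G_{zd}$, $T_2=G_{zu}$ and $T_3=G_{yd}$. With $D_{ij}=t\operatorname{dist}(i,j)$, define
$$
\mathcal Q:=\{Q:\ Q_{ij}\in\lambda^{D_{ij}}\mathscr H_2\ \text{for all }i,j\},\qquad 
J_\star:=\inf_{Q\in\mathcal Q}\|T_1+T_2QT_3\|^2. \tag{1}
$$

No stabilizing distributed controller has a cost below $J_\star$, whatever its number of channels. Indeed, its closed loop is $T_1+T_2QT_3$, where $Q$ is the stable closed-loop map from a signal added to $y$ to the input $u$. This map lies in $\mathcal Q$, because every physical link and every communication link takes at least $t$ steps. For $t=0$, $J_\star$ is the centralized optimum.

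**Definition 2.2.** The problem is *regular with condition number $\kappa\ge2$* if $T_2,T_3\neq0$ and
$$
T_2^*T_2\succeq\kappa^{-2}\|T_2\|_\infty^2I,\qquad T_3T_3^*\succeq\kappa^{-2}\|T_3\|_\infty^2I,\qquad \|T_1\|^2\le\kappa^2J_\star .
$$

For example, if $z$ contains $u$ and $y$ contains independent unit white noise, one can take $\kappa=1+\max(\|T_2\|_\infty,\|T_3\|_\infty)$.

In a regular problem, (1) has a unique minimizer $Q_\star$. The optimal closed loop $T_\star=T_1+T_2Q_\star T_3$ is orthogonal to $T_2\mathcal QT_3$, so
$$
\|T_1+T_2QT_3\|^2=J_\star+\|T_2(Q-Q_\star)T_3\|^2,\qquad Q\in\mathcal Q. \tag{2}
$$

The interconnection structure enters through one identity. Let $\Xi$ multiply all signals of each subsystem by a scalar that depends on the subsystem. This preserves the subsystem equations, and $\Xi s=\Delta\Xi o+\Xi e+(\Xi\Delta-\Delta\Xi)o$. Hence
$$
\Xi G-G\Xi=G_{\cdot e}\,(\Xi\Delta-\Delta\Xi)\,G_{o\cdot}. \tag{3}
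$$
In particular, the projection $1_{\mathsf S}$ onto the signals of the subsystems in $\mathsf S$ satisfies
$$
\operatorname{rank}(1_{\mathsf S}T_m-T_m1_{\mathsf S})\le2n(\mathsf S),\qquad m=1,2,3. \tag{4}
$$

### 2.1 Causal low-rank approximation

For $X\in\mathscr L_2$, define
$$
\tau_r(X)^2:=\int\sum_{j>r}\sigma_j(X)^2,\qquad 
\alpha_r(X):=\inf\{\|X-\tilde X\|:\ \tilde X\in\mathscr H_2,\ \operatorname{rank}\tilde X\le r\}.
$$
The first quantity is the error of truncating the singular value decomposition at each frequency, which in general gives a non-causal filter. A controller needs the second. We use four known facts.

- **(F1)** (Wiener and Masani, 1957.) A bounded, uniformly positive definite matrix function can be written as $U^*U$, and also as $WW^*$, with units $U$ and $W$.
- **(F2)** (Sarason, 1967, Theorem 4.) A square $X\in\mathscr H_1$ factors as $X=X_1X_2$, with $X_1,X_2\in\mathscr H_2$, $X_2^*X_2=(X^*X)^{1/2}$ and $X_1^*X_1=X_2X_2^*$.
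- **(F3)** (Randrianantoanina, 1998.) For all $\gamma>0$, we have $\int\#\{j:\sigma_j(\Pi R)>\gamma\}\le C\gamma^{-1}\int|R|_1$. Moreover, $\int|\Pi R|_4^4\le C\int|R|_4^4$. The classical M. Riesz theorem gives $\int|\Pi R|_2^4\le C\int|R|_2^4$.
- **(F4)** (Treil, 2012, Theorem 1.1 and Lemma 2.1, with Nehari's theorem.) Let $P_\zeta$ denote the Poisson average at $|\zeta|<1$. Suppose that $\Phi\in\mathscr H_\infty$ satisfies $P_\zeta(|\Phi|_2^2)-|\Phi(\zeta)|_2^2\le h$ for all $\zeta$. Then there is a $\Psi$ with $\Phi^*-\Psi\in\mathscr H_\infty$ and $|\Psi|_2^2\le Ch$ almost everywhere.

**Lemma 2.3.** For $R\in\mathscr L_2$ and $r\ge1$, we have $\tau_r(\Pi R)^2\le Cr^{-1}\int|R|_1^2$.

The proof is in Appendix A. The next lemma combines the squaring argument of Pisier (1992) with Maurey's random sampling. Analytic factorization was also used by Johannesson et al. (2011) to design encoders and decoders for noisy channels.

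**Lemma 2.4.** For $X\in\mathscr H_2$ and integers $r,w\ge1$,
$$
\alpha_w(X)\le C\sqrt{r/w}\,\|X\|+C\sqrt{\|X\|\,\tau_r(X)} .
$$

*Proof.* Pad $X$ with zeros to make it square, and factor it by (F2). Then $\sigma_j(X_m)=\sigma_j(X)^{1/2}$ for $m=1,2$. Let $X_m'$ be the pointwise truncation of $X_m$ to its $r$ largest singular values. We have
$$
\int|X_m'|_2^4\le r\|X\|^2,\qquad \int|X_m'|_4^4\le\int|X_m|_4^4=\|X\|^2,\qquad \int|X_m-X_m'|_4^4=\tau_r(X)^2 .
$$
By (F3), the same bounds hold up to a constant with $Y_m:=\Pi X_m'$ in place of $X_m'$. Hölder's inequality gives
$$
\|X-Y_1Y_2\|\le\|(X_1-Y_1)X_2\|+\|Y_1(X_2-Y_2)\|\le C\sqrt{\|X\|\tau_r(X)} .
$$
Let $S$ be a constant matrix with $w$ columns and independent standard complex Gaussian entries. Then $\tilde X=w^{-1}Y_1SS^*Y_2$ is causal, has rank at most $w$, and satisfies
$$
\mathbb E\|\tilde X-Y_1Y_2\|^2=w^{-1}\int|Y_1|_2^2|Y_2|_2^2\le C(r/w)\|X\|^2 .
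$$
Some realization of $S$ meets this bound. ∎

Now let $\Lambda\ge2$, and let $p$ be a function whose values are orthogonal projections of rank at most $r$. Let $\Phi$ be a unit with $\Phi\Phi^*=(I+\Lambda^2p)^{-1}$. On $\mathscr H_2$, define
$$
\mathcal AY:=\Phi\,\Pi(\Phi^*Y),\qquad \mathcal B:=I-\mathcal A .
$$
Both operators are positive contractions, and $\mathcal A^{-1}Y=Y+\Lambda^2\Pi(pY)$. The following lemma is the source of the factor $\log\kappa$. It rests on the determinant identity behind Bode's sensitivity integral.

**Lemma 2.5.** Suppose that $X\in\mathscr H_2$ satisfies
$$
|\langle X,Y\rangle|^2\le\nu^2\langle\mathcal BY,Y\rangle\quad\text{for all }Y\in\mathscr H_2 . \tag{5}
$$
Then $\|X\|\le\nu$, and $\tau_j(X)^2\le Cj^{-1}\nu^2\,r\log\Lambda$ for all $j\ge1$.

*Proof.* The first claim follows from the choice $Y=X$. Since $\Phi$ is a contractive unit, $\log|\det\Phi|$ is a bounded harmonic function, and
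$$
\begin{aligned}
P_\zeta(|\Phi|_2^2)-|\Phi(\zeta)|_2^2&\le\sum_j\big(1-\sigma_j(\Phi(\zeta))^2\big)\le-\log|\det\Phi(\zeta)|^2\\
&=P_\zeta\big(\log\det(I+\Lambda^2p)\big)\le r\log(1+\Lambda^2).
\end{aligned}
$$
Take $\Psi$ from (F4) and put $\Gamma=\operatorname{col}(p,\Psi)$, so that $|\Gamma|_2^2\le Cr\log\Lambda$. For $Y\in\mathscr H_2$ we have $(I-\Pi)\Phi^*Y=(I-\Pi)\Psi Y$. Therefore
$$
\langle\mathcal BY,Y\rangle=\|Y\|^2-\|\Phi^*Y\|^2+\|(I-\Pi)\Phi^*Y\|^2\le\|\Gamma Y\|^2 .
$$
By (5) and the Riesz representation theorem, $X=\Pi(\Gamma^*H)$ for some $H\in\mathscr L_2$ with $\|H\|\le\nu$. Since $|\Gamma^*H|_1\le|\Gamma|_2|H|_2$, Lemma 2.3 gives the second claim. ∎

**Proposition 2.6.** For $X\in\mathscr H_2$, $r\ge1$ and $\Lambda\ge2$, there is an $\tilde X\in\mathscr H_2$ of rank at most $Cr\log^2\Lambda$ with
$$
\|X-\tilde X\|\le3\tau_r(X)+3\Lambda^{-1}\|X\| .
$$

*Proof.* Let $p_0$ project onto the $r$ leading left singular vectors of $X$. Choose a unit $\Phi$ with $\Phi^*\Phi=(I+\Lambda^2p_0)^{-1}$. By polar decomposition, $\Phi\Phi^*=(I+\Lambda^2p)^{-1}$ for a projection $p$ of the same rank. The function $E_0:=\Phi X$ satisfies $\|E_0\|\le\tau_r(X)+\Lambda^{-1}\|X\|$.

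For every $E\in\mathscr H_2$, the function $\mathcal BE$ satisfies (5) with $\nu=\|E\|$. By Lemmas 2.5 and 2.4, it lies within $\|E\|/2$ of a causal function of rank at most $Cr\log\Lambda$. We can therefore choose causal $X_1,X_2,\dots$ of this rank such that
$$
E_{l+1}:=\mathcal BE_l-X_{l+1}\quad\text{satisfies}\quad\|E_{l+1}\|\le\tfrac12\|E_l\| .
$$
Sum the identities $E_l=\mathcal AE_l+X_{l+1}+E_{l+1}$ over $l<m$, and multiply by $\Phi^{-1}$. This gives
$$
X-\Phi^{-1}\sum_{l=1}^mX_l=\sum_{l=0}^{m-1}\Pi(\Phi^*E_l)+\Phi^{-1}E_m .
$$
Since $\|\Phi^{-1}\|_\infty\le2\Lambda$, the right-hand side has norm at most $3\|E_0\|$ for $m=\lceil\log_2(2\Lambda)\rceil$. ∎

**Proposition 2.7.** Let $R\in\mathscr L_2$ have rank at most $r$, and let $X=\Pi R$. For all $w\ge1$ and $\Lambda\ge2$,
$$
\alpha_w(X)^2\le\frac{Cr\log\Lambda}{w}\big(\|X\|^2+\Lambda^{-2}\|R\|^2\big).
$$

*Proof.* Let $p$ project onto the range of $R$. For $Y\in\mathscr H_2$,
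$$
\langle X,Y\rangle=\langle X,\mathcal BY\rangle+\langle\Lambda^{-1}R,\Lambda p\mathcal AY\rangle .
$$
The formula for $\mathcal A^{-1}$ gives $\|\Lambda p\mathcal AY\|^2=\langle\mathcal BY,\mathcal AY\rangle$, and hence $\|\mathcal BY\|^2+\|\Lambda p\mathcal AY\|^2=\langle\mathcal BY,Y\rangle$. Thus (5) holds with $\nu^2=\|X\|^2+\Lambda^{-2}\|R\|^2$. By Lemma 2.5, both $\|X\|$ and $\sup_w\sqrt w\,\tau_w(X)$ are at most $\omega:=C\nu\sqrt{r\log\Lambda}$.

If $\tilde X$ has rank at most $w$, then $\tau_{2w}(X-\tilde X)\le\tau_w(X)$. Apply Proposition 2.6 to $X-\tilde X$ with a parameter $\Lambda_0$, and take the infimum over causal $\tilde X$. This yields
$$
\alpha_{Kw}(X)\le3\tau_w(X)+3\Lambda_0^{-1}\alpha_w(X)
$$
for an integer $K$ with $2\le K\le C\log^2\Lambda_0$. Fix an absolute $\Lambda_0$ with $3\sqrt K/\Lambda_0\le1/2$. Then $\phi(w):=\sqrt w\,\alpha_w(X)$ satisfies
$$
\phi(1)\le\omega,\qquad \phi(Kw)\le3\sqrt K\,\omega+\tfrac12\phi(w).
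$$
So $\phi\le C\omega$ on the powers of $K$, and monotonicity of $\alpha_w$ extends the bound to all $w$. ∎

## 3. Distributed $\mathscr H_2$ controller synthesis

### 3.1 Low-rank structure of the optimal controller

In this subsection, the array $D$ in (1) may have arbitrary entries in $\mathbb Z_{\ge0}\cup\{\infty\}$, with $\lambda^\infty:=0$. The objects $J_\star$, $Q_\star$ and $\kappa$ then refer to this array.

A *block* is a set $\mathsf A\times\mathsf S$, with disjoint nonempty $\mathsf A,\mathsf S\subset V$, on which $D_{ij}=a_i+b_j$ for some $a_i,b_j\in\mathbb Z_{\ge0}\cup\{\infty\}$. It describes the influence of the sensors in $\mathsf S$ on the actuators in $\mathsf A$. Put
$$
\rho(\kappa,\varepsilon):=\log\kappa\,\big(\varepsilon^{-1}+\log\kappa\big).
$$

**Proposition 3.1.** Let $\mathcal P$ be well-posed and AS, let the problem be regular with condition number $\kappa$, and let $0<\varepsilon<1$. For any family of pairwise disjoint blocks, there is a $Q\in\mathcal Q$ with $\|T_1+T_2QT_3\|^2\le(1+\varepsilon)J_\star$ such that, on every block of the family,
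$$
\operatorname{rank}(1_{\mathsf A}Q1_{\mathsf S})\le C\rho(\kappa,\varepsilon)\big(n(\mathsf A)+n(\mathsf S)\big).
$$

*Proof.* Scale $u$ and $y$ so that $\|T_2\|_\infty=\|T_3\|_\infty=1$. Then
$$
\|Q_\star\|\le\kappa^2\|T_2Q_\star T_3\|\le\kappa^2\|T_1\|\le\kappa^3\sqrt{J_\star}.
$$
In Steps 1–3 we fix a block and put $n=n(\mathsf A)+n(\mathsf S)$. We write $M\equiv M'$ if $\operatorname{rank}(M-M')\le Cn$. The symbol $\sum$ denotes summation over the family.

*Step 1: the optimality condition.* The elements of $\mathcal Q$ supported on the block are the functions $\Theta X\Theta'$ with $X\in\mathscr H_2$. Here $\Theta$ embeds the inputs of the nodes $i\in\mathsf A$ with $a_i<\infty$ and delays them by $a_i$. Likewise, $\Theta'$ selects the measurements of the nodes $j\in\mathsf S$ with $b_j<\infty$ and delays them by $b_j$. Thus $\Theta^*\Theta=I$ and $\Theta'\Theta'^*=I$.

Define $X$ by $1_{\mathsf A}Q_\star1_{\mathsf S}=\Theta X\Theta'$, and put
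$$
A=T_2\Theta,\qquad B=\Theta'T_3,\qquad F=1_{\mathsf A}T_\star1_{\mathsf S},\qquad Z=A^*T_\star B^* .
$$
Both $A^*A$ and $BB^*$ lie between $\kappa^{-2}I$ and $I$. Optimality of $Q_\star$ gives $Z\perp\mathscr H_2$. Since the blocks are disjoint,
$$
\sum\|F\|^2\le J_\star,\qquad\sum\|Z\|^2\le J_\star,\qquad\sum\|X\|^2\le\kappa^6J_\star . \tag{6}
$$
By (4), we have $1_{\mathsf A}A\equiv A$, $B1_{\mathsf S}\equiv B$ and $1_{\mathsf A}T_11_{\mathsf S}\equiv0$. Consequently,
$$
AXB\equiv1_{\mathsf A}(T_\star-T_1)1_{\mathsf S}\equiv F,\qquad A^*AXBB^*\equiv A^*FB^*\equiv Z. \tag{7}
$$

*Step 2: modified weights.* Let $p$ project onto the row space of $(I-1_{\mathsf A})A$, and let $p'$ project onto the range of $B(I-1_{\mathsf S})$. These are the directions through which an error leaks out of the block. We penalize them by setting
$$
A_+=\operatorname{col}(A,\kappa p),\qquad B_+=\begin{pmatrix}B&\kappa p'\end{pmatrix}.
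$$
Let $q$ project onto the range of $AXB_+-\begin{pmatrix}F&0\end{pmatrix}$. We suppress these directions by setting
$$
A_-=(I-q+\kappa^{-4}q)A .
$$
The projections $p,p',q$ all have rank at most $Cn$. By (F1), there are units with
$$
U^*U=A_-^*A_-,\qquad U_+^*U_+=A_+^*A_+,\qquad WW^*=B_+B_+^* .
$$
They satisfy $\|U^{-1}\|_\infty\le\kappa^5$, $\|U_+\|_\infty\le2\kappa$ and $\|W^{-1}\|_\infty\le\kappa$. Moreover, $U^*U\equiv A^*A\equiv U_+^*U_+$ and $WW^*\equiv BB^*$.

Put $X'=UXW$ and $Z'=U^{-*}ZW^{-*}$. Then $X'\in\mathscr H_2$ and $Z'\perp\mathscr H_2$, and (7) gives $X'\equiv Z'$. Hence
$$
X'=\Pi R,\qquad\text{where } R:=X'-Z'\text{ has rank at most }Cn .
$$
By the choice of $q$,
$$
\|X'\|^2=\|A_-XB_+\|^2\le\|F\|^2+2\kappa^{-6}\|X\|^2 .
$$
With $\Lambda=2\kappa^6$, we have
$$
\|X'\|^2+\Lambda^{-2}\|R\|^2\le\nu^2:=2\|X'\|^2+\|Z\|^2,
$$
and (6) gives $\sum\nu^2\le7J_\star$.

*Step 3: two approximations.* Let $\varepsilon'=\varepsilon/2268$. By Proposition 2.7, there is a causal $X_1$ of rank at most $Cn\varepsilon^{-1}\log\kappa$ such that $E':=X'-X_1$ satisfies $\|E'\|^2\le\varepsilon'\nu^2$.

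In the penalized weights, this error is $E_+:=U_+U^{-1}E'$, and $\|E_+\|\le\Lambda\|E'\|$. Since $E_+^*E_+\equiv E'^*E'$, eigenvalue interlacing gives $\tau_r(E_+)\le\|E'\|$ for some $r\le Cn$. Proposition 2.6 now provides a causal $X_2$ of rank at most $Cn\log^2\kappa$ with $\|E_+-X_2\|\le6\|E'\|$.

Put $\tilde X=(U^{-1}X_1+U_+^{-1}X_2)W^{-1}$ and $E=X-\tilde X$. Then $\tilde X$ is causal, it has the asserted rank, and $U_+EW=E_+-X_2$. The lower bounds on $A^*A$ and $BB^*$ give
$$
\|AEB\|^2+\|pE\|^2+\|Ep'\|^2\le\|A_+EB_+\|^2\le36\varepsilon'\nu^2 . \tag{8}
$$

*Step 4: summation of the errors.* Obtain $Q$ from $Q_\star$ by replacing $X$ with $\tilde X$ on every block. Let $E^\circ=(I-p)E(I-p')$. By (8),
$$
\|E-E^\circ\|\le6\sqrt{\varepsilon'}\,\nu,\qquad\|AE^\circ B\|\le12\sqrt{\varepsilon'}\,\nu .
$$
By the choice of $p$ and $p'$, the function $AE^\circ B$ is supported on $\mathsf A\times\mathsf S$. These functions are therefore orthogonal for different blocks, as are the functions $\Theta(E-E^\circ)\Theta'$. It follows that
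$$
\|T_2(Q_\star-Q)T_3\|\le\Big(\sum\|AE^\circ B\|^2\Big)^{1/2}+\Big(\sum\|E-E^\circ\|^2\Big)^{1/2}\le18\sqrt{7\varepsilon'J_\star}=\sqrt{\varepsilon J_\star}.
$$
The claim follows from (2). ∎

### 3.2 Controller construction

We return to $D_{ij}=t\operatorname{dist}(i,j)$ and state the main result. The realization uses internal model control on the network, as in Rantzer (2018).

**Theorem 3.2.** Let Assumption 2.1 hold, let the problem be regular with condition number $\kappa$, and let $0<\varepsilon<1$. There is a stabilizing distributed LTI controller with cost at most $(1+\varepsilon)J_\star$, whose only communication is the following.

- Each $\mathcal C_j$ sends $n_{ij}$ scalar signals to each neighbour $\mathcal C_i$.
- Each $\mathcal C_j$ originates at most $C\rho(\kappa,\varepsilon)\,n_j$ further scalar signals, which are relayed unchanged along shortest paths.

*Proof.* Apply Proposition 3.1, with $\varepsilon/2$, to the blocks $(V\setminus\{j\})\times\{j\}$, $j\in V$. For these, $n(\mathsf A)+n(\mathsf S)=2n_j$.

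By the Beurling–Lax theorem, a causal function of rank at most $r$ is the product of an inner function with at most $r$ columns and an $\mathscr H_2$ function. Approximate the second factor by a polynomial, and then the first. Approximate the diagonal blocks $Q_{jj}$ by polynomials too. This changes the cost arbitrarily little. Taking real parts of the coefficients of $Q$ does not increase the cost, and at most doubles $r$. We obtain a $Q$ of cost at most $(1+\varepsilon)J_\star$ with
$$
Q_{ij}=\lambda^{D_{ij}}M_{ij}N_j\qquad(i\ne j).
$$
Here $M_{ij}$, $N_j$ and $Q_{jj}$ are real polynomials, and $N_j$ has at most $C\rho(\kappa,\varepsilon)n_j$ rows.

Let $\mathcal C_j$ contain a copy of $\mathcal P_j$, driven by $u_j$ and zero disturbance, with outputs $\hat o_j$ and $\hat y_j$. Interconnect these copies as in the plant. The link delay permits this: by Assumption 2.1(a), $\hat o_j(k+t)$ is determined by the state and inputs of the copy at time $k$, so it can be sent at time $k$. In addition, $\mathcal C_j$ originates the message $m_j=N_j(y_j-\hat y_j)$, which reaches node $i$ after $D_{ij}$ steps. The control law is
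$$
u_i=Q_{ii}(y_i-\hat y_i)+\sum_{j\ne i}M_{ij}\lambda^{D_{ij}}m_j .
$$

The difference between plant and model obeys the equations of $\mathcal P$ with $u=0$. Hence $y-\hat y=T_3d$, whatever the input. The closed loop is thus a cascade of this difference system, a finite impulse response filter and the model. It is well-posed and AS, and its transfer matrix is $T_1+T_2QT_3$. ∎

### 3.3 Channels per edge

Theorem 3.2 counts the signals that a subsystem originates. The next two results bound $n^{\mathcal C}_{ij}$, which includes all relayed signals.

**Corollary 3.3.** Under the hypotheses of Theorem 3.2, let the graph be a tree with degrees at most $\delta$, where $\delta\ge2$, and let $n_{ij}\le n$. Then a cost of at most $(1+\varepsilon)J_\star$ is attained with
$$
n^{\mathcal C}_{ij}\le C\delta^2\,n\,\rho(\kappa,\varepsilon)\log L .
$$

*Proof.* Split the tree recursively into subtrees, deleting one edge at a time, until single nodes remain. The following rule ensures that at most $\delta+1$ edges leave each subtree.

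If at most $\delta$ edges leave a subtree, cut off the largest branch at its centroid. Each part then has at most a fraction $1-1/(2\delta)$ of the nodes.

If $\delta+1$ edges leave it, delete an edge that has at least two of them on each side. At most $\delta$ edges then leave each part. Such an edge exists. Otherwise, orient every edge of the subtree away from the side with at most one leaving edge. Counting at a sink shows that there are at most $\delta$ leaving edges, a contradiction.

The recursion has depth at most $C\delta\log L$. A split into $\mathsf A$ and $\mathsf S$ gives the blocks $\mathsf A\times\mathsf S$ and $\mathsf S\times\mathsf A$, since all paths between the parts pass through an endpoint $v$ of the deleted edge. These blocks partition the off-diagonal pairs.

Apply Proposition 3.1 and pass to real polynomial factors as before. Realize each block by summing the encoded signals on their way to $v$, and relaying the sum from $v$. The delays accumulate to $D_{ij}$. Each level of the recursion adds at most $C\delta n\rho(\kappa,\varepsilon)$ channels to an edge. ∎

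**Corollary 3.4.** Let Assumption 2.1 hold on an arbitrary connected graph, and let $0<\varepsilon<1$. Suppose that, for some $\beta\ge2$,
$$
\|G\|_\infty\le\beta,\qquad T_2^*T_2\succeq\beta^{-2}I,\qquad T_3T_3^*\succeq\beta^{-2}I,\qquad\|G_{zd}\|^2+\|G_{od}\|^2\le\beta^2J_\star .
$$
Put $\ell=C\beta^9\log(\beta/\varepsilon)$. Then a cost of at most $(1+\varepsilon)J_\star$ is attained with
$$
n^{\mathcal C}_{ij}\le C\rho(\beta,\varepsilon)\sum_{m:\ \operatorname{dist}(i,m)\le\ell}n_m .
$$

For bounded $\beta$ and $n_m$, this bound is independent of $L$ and of the subsystem dimensions. On graphs of polynomial growth, it is $\varepsilon^{-1}$ times a power of $\log(2/\varepsilon)$.

*Proof.* We use the weighting argument of Combes and Thomas (1973). Let $0<\mu\le1/(4\beta)$, and let $\Xi_j$ multiply the signals of node $i$ by $e^{\mu\operatorname{dist}(i,j)}$. For $\Xi=\Xi_j^{\pm1}$, we have $\sigma_1(\Xi\Delta\Xi^{-1}-\Delta)\le2\mu$, and (3) reads
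$$
\Xi G\Xi^{-1}=G+G_{\cdot e}(\Xi\Delta\Xi^{-1}-\Delta)\,\Xi G_{o\cdot}\Xi^{-1}. \tag{9}
$$
Hence $\|\Xi G\Xi^{-1}\|_\infty\le2\beta$ and $\|\Xi G\Xi^{-1}-G\|_\infty\le4\mu\beta^2$.

Let $\mathcal W$ multiply the $(i,j)$ block of a matrix by $e^{\mu\operatorname{dist}(i,j)}$. It acts on block column $j$ as $\Xi_j$. By (9), $\Xi_j$ at most doubles the norm of block column $j$ of $\operatorname{col}(G_{od},G_{zd})$. Thus $\|\mathcal WT_1\|\le2\beta\sqrt{J_\star}$.

The orthogonal projection $\Pi_{\mathcal Q}$ onto $\mathcal Q$ commutes with $\mathcal W$. The optimality condition is
$$
\mathcal HQ_\star=-\Pi_{\mathcal Q}(T_2^*T_1T_3^*),\qquad\mathcal HQ:=\Pi_{\mathcal Q}(T_2^*T_2QT_3T_3^*),
$$
and $\mathcal H\succeq\beta^{-4}I$ on $\mathcal Q$. Apply the bounds above column by column to the left factors, and row by row to the right factors. This shows that $\mathcal W\mathcal H\mathcal W^{-1}-\mathcal H$ has norm at most $C\mu\beta^5$. If $\mu$ is a small absolute multiple of $\beta^{-9}$, then $\mathcal W\mathcal H^{-1}\mathcal W^{-1}$ has norm at most $2\beta^4$. Therefore $\|\mathcal WQ_\star\|\le16\beta^7\sqrt{J_\star}$.

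By (2), deleting the blocks of $Q_\star$ at distance greater than $\ell$ raises the cost by at most $256\beta^{18}e^{-2\mu\ell}J_\star\le\varepsilon J_\star/3$. Set $D_{ij}=\infty$ for these pairs. The new problem has an optimum between $J_\star$ and $(1+\varepsilon/3)J_\star$, and it is regular with condition number $\beta^2$. Apply the proof of Theorem 3.2 to it, with $\varepsilon/3$. Every message now travels at most $\ell$ edges. ∎

### 3.4 Unstable plants and singular problems

Keep only Assumption 2.1(a), and suppose that some stabilizing distributed controller $\mathcal C^0$ is known. For $t=0$, it may come from the LMIs of Steentjes et al. (2020).

Let $\mathcal P^0$ be the resulting closed loop. Give it new control inputs $v$ and $v'$, which are added to the inputs of $\mathcal P$ and $\mathcal C^0$, respectively. Its measurements are $y$ and the output of $\mathcal C^0$, with the local feedthrough of $v'$ subtracted. Then $\mathcal P^0$ satisfies Assumption 2.1, with the channels of $\mathcal C^0$ counted as physical ones. In the next statement, $T_1,T_2,T_3$ and $\mathcal Q$ refer to $\mathcal P^0$.

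**Corollary 3.5.** Let $\mathcal C^1$ be any stabilizing distributed controller for $\mathcal P$, or any stabilizing centralized controller if $t=0$. Let its cost be $J_1>0$. Its closed loop equals $T_1+T_2Q_1T_3$ for some $Q_1\in\mathcal Q$. Put
$$
\kappa_1=2+\|T_2\|_\infty\|Q_1\|\,\|T_3\|_\infty/\sqrt{J_1}.
$$
Then the conclusion of Theorem 3.2 holds for $\mathcal P^0$, with $J_1$ in place of $J_\star$ and $\kappa_1/\varepsilon$ in place of $\kappa$. Regularity is not required.

*Proof.* Let $(u^0,y^0)=T_3d$ be the signals under $\mathcal C^0$, and let $(u^0+\tilde u,y^0+\tilde y)$ be those under $\mathcal C^1$. Then $(\tilde u,\tilde y)$ is a trajectory of the undisturbed plant, and $\tilde u=\mathcal C^1(\tilde y+y^0)-u^0$. It is therefore the response of the loop of $\mathcal P$ and $\mathcal C^1$ to the injected signals $(-u^0,y^0)$. This response is stable and respects the delays. The choice $(v,v')=(\tilde u,-\tilde y)$ leaves the input of $\mathcal C^0$ equal to $y^0$, and makes the plant input $u^0+\tilde u$. This defines $Q_1$.

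There is nothing more to prove if $T_2$ or $T_3$ vanishes, so scale both to have unit norm. With $\eta=\sqrt\varepsilon/\kappa_1$, append $\eta(v,v')$ to the performance output, and add independent noise with gain $\eta$ to the measurements. At one node, also append an isolated disturbance-to-output channel with gain $\sqrt{\varepsilon J_1}$.

The new optimum is at least $\varepsilon J_1$, and the choice $Q_1$ shows that it is at most $(1+4\varepsilon)J_1$. Since $\|T_1\|\le\kappa_1\sqrt{J_1}$, the new problem is regular with condition number $2\kappa_1/\sqrt\varepsilon$. Its cost dominates the original cost for every controller. Apply Theorem 3.2 and rescale $\varepsilon$. ∎

## 4. A worst-case example

In the following example, one subsystem learns the future of an interconnection signal gradually. The other must cancel this signal with actuators of many different lead times.

**Theorem 4.1.** Let $\kappa\ge e^{10}$, and let $t\ge0$ and $w\ge n\ge1$ be integers. There is a system with two subsystems and $n_{12}=n$ that satisfies Assumption 2.1, is regular with condition number $\kappa$, and has $J_\star>0$, such that every stabilizing distributed LTI controller with $n^{\mathcal C}_{12}\le w$ has a cost
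$$
J\ge\Big(1+\frac{n\log\kappa}{512\,w}\Big)J_\star .
$$

*Proof.* Put $h=\lfloor\log(\kappa/5)\rfloor$, so that $h\ge8$ and $h\ge\frac12\log\kappa$. Let $N\ge h$ be an integer, to be chosen below, and let $\theta=e^{-h/N}$. Take $n$ independent copies of the following system, in which $d,u,y,z\in\mathbb R^N$:
$$
\mathcal P_1:\quad y=\lambda d,\quad o=\lambda^t\sum_{b=1}^N\theta^{-b}\lambda^bd_b;\qquad\quad
\mathcal P_2:\quad z_a=\theta^a\lambda^{N+1-a}s+\lambda^Nu_a .
$$
The coupling is $s=o$, and the reverse channel carries zero. Then $T_2=\lambda^NI$, $T_3=\lambda I$ and $T_1=\lambda^{N+1+t}R$, where
$$
R=I_n\otimes\big(\theta^{a-b}\lambda^{b-a}\big)_{a,b=1}^N
$$
has rank $n$. Let $R_-=R-\Pi R$ be the part with $a>b$. Then $J_\star=\|R_-\|^2$, and
$$
n(N-1)\theta^2\le J_\star\le\frac{n(N-1)\theta^2}{1-\theta^2}\le\frac{nN^2}{2h}. \tag{10}
$$
Since $\theta\ge1/e$,
$$
\|T_1\|^2=n\theta^{-2(N-1)}\sum_{a,b=0}^{N-1}\theta^{2(a+b)}\le ne^{2h}\sum_{a,b=0}^{N-1}\theta^{2|a-b|}=e^{2h}(nN+2J_\star)\le25e^{2h}J_\star .
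$$
Thus the problem is regular with condition number $\kappa$.

Controller $\mathcal C_2$ has no measurement and receives at most $w$ signals. Hence $Q=\lambda^tX$, where $X$ is causal and has rank at most $w$. The function $E=R+X$ has rank at most $w+n$ and anticausal part $R_-$, and $J=\|E\|^2$. Let $S$ be the $N\times N$ down-shift matrix. We distinguish two cases.

*Case $w\ge nh/8$.* Take $N=8\lceil w/n\rceil\le16w/n$. At each frequency, $R_-$ is unitarily equivalent to $I_n\otimes\theta S(I-\theta S)^{-1}$. This matrix has $n(N-1)$ singular values of at least $\theta/(1+\theta)\ge1/4$. Therefore
$$
J-J_\star=\|E-R_-\|^2\ge\tau_{w+n}(R_-)^2\ge\frac{n(N-2)-w}{16}\ge\frac{nN}{32}.
$$
By (10), $(J-J_\star)/J_\star\ge h/(16N)\ge nh/(256w)$.

*Case $w<nh/8$.* Take $N=h$, so that $\theta=1/e$. The coefficient of $\lambda^{-1}$ in $E$ is $I_n\otimes\theta S$. Taking its trace norm gives
$$
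\theta n(N-1)\le\int|E|_1\le\sqrt{2wJ}.
$$
By (10) and $nh/w>8$,
$$
\frac J{J_\star}\ge\frac{(1-e^{-2})\,n(h-1)}{2w}\ge1+\frac{nh}{5w}.
$$
In both cases the claim follows from $h\ge\frac12\log\kappa$. ∎

**Remark 4.2.** For two subsystems, large $\kappa$ and $\varepsilon\le1/\log\kappa$, Theorems 3.2 and 4.1 match. The worst-case number of channels needed for a relative loss of $\varepsilon$ is then
$$
\Theta\big(n_{12}\,\varepsilon^{-1}\log\kappa\big).
$$

**Remark 4.3.** The example has no direct feedthrough from $d$ to $o$ or $y$, as required by Steentjes et al. (2020). With $t=0$ and $w=3n$, the ratio to the centralized optimum is unbounded as $\kappa\to\infty$. This loss belongs to the architecture. It cannot be removed by a less conservative certificate or by a higher controller order.

## 5. Conclusions

For stable, regular $\mathscr H_2$ problems with links at least as fast as the physical couplings, the number of signals that a subsystem must originate is governed by its physical interface. It is proportional to the number of physical channels and to $1/\varepsilon$, and polylogarithmic in the condition number. For large $\kappa$ and $\varepsilon\le1/\log\kappa$, the worst-case count for LTI controllers is determined up to an absolute constant.

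Three questions remain open. The term $n\log^2\kappa$ may be removable at coarse accuracy. The bounds per edge are not known to be sharp beyond two subsystems. Finally, the construction starts from the global optimum, and we have not shown that such controllers can be computed from local LMIs.

## Appendix A. Proof of Lemma 2.3

The proof is a distributional inequality in the manner of Burkholder and Gundy (1970), in which the rank increases together with the threshold. Let $X=\Pi R$. Let $f$ be the uncentred Hardy–Littlewood maximal function of $|R|_1$, so that $\int f^2\le C\int|R|_1^2$. Put $\eta=1/1800$, and write $|\Omega|$ for the normalized measure of a set $\Omega$. We repeatedly use $\sigma_{a+b}(M+M')\le\sigma_a(M)+\sigma_b(M')$.

For an arc $\mathcal I$, put $f_{\mathcal I}=\inf_{\mathcal I}f$. Split $R$ into its restriction $R_1$ to the tripled arc and the remainder $R_2$. By (F3),
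$$
|\{\sigma_r(\Pi R_1)>\gamma\}|\le C|\mathcal I|f_{\mathcal I}/(r\gamma).
$$
By the standard smoothness estimate for the Cauchy kernel, there is a constant matrix $X_{\mathcal I}$ with $|\Pi R_2-X_{\mathcal I}|_1\le Cf_{\mathcal I}$ on $\mathcal I$. The $r$-th singular value of this difference is at most $Cf_{\mathcal I}/r$. Hence, for a large absolute constant $C_0$,
$$
\sigma_{2r}(X-X_{\mathcal I})\le C_0f_{\mathcal I}/r\quad\text{on }\mathcal I,\text{ outside a set of measure }\eta|\mathcal I|. \tag{11}
$$

For $\gamma>0$, define
$$
\Omega=\{\sigma_r(X)>\gamma\},\qquad\Omega'=\{\sigma_{5r}(X)>3\gamma,\ C_0f\le r\gamma\}\subseteq\Omega .
$$
We claim that $|\Omega'|\le4\eta|\Omega|$. If $\Omega'$ is nonempty, then $\int|R|_1\le r\gamma/C_0$, so (F3) gives $|\Omega|\le1/4$ for large $C_0$. Consider the maximal dyadic arcs in which $\Omega$ has density greater than $1/4$. They cover $\Omega$ up to a null set and have total length at most $4|\Omega|$. In each of them, $\Omega$ has density at most $1/2$.

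If such an arc $\mathcal I$ meets $\Omega'$, then $C_0f_{\mathcal I}/r\le\gamma$. Some point of $\mathcal I$ lies outside both $\Omega$ and the exceptional set of (11), so $\sigma_{3r}(X_{\mathcal I})\le2\gamma$. Using (11) again, $\sigma_{5r}(X)\le3\gamma$ on $\mathcal I$ outside the exceptional set. Thus $|\Omega'\cap\mathcal I|\le\eta|\mathcal I|$, which proves the claim.

Integration against $2\gamma\,d\gamma$ gives
$$
\tfrac19\int\sigma_{5r}(X)^2\le4\eta\int\sigma_r(X)^2+C_0^2r^{-2}\int f^2 .
$$
Therefore $\psi(r):=r^2\int\sigma_r(X)^2$ satisfies
$$
\psi(1)\le\|R\|^2\le\int|R|_1^2,\qquad\psi(5r)\le\tfrac12\psi(r)+C\int|R|_1^2 .
$$
By induction on the powers of $5$ and monotonicity of the singular values, $\int\sigma_j(X)^2\le Cj^{-2}\int|R|_1^2$ for all $j$. Summing over $j>r$ completes the proof. ∎

## References

Aspeel, A., Nylof, J., Li, J.S., and Ozay, N. (2023). A low rank approach to minimize sensor-to-actuator communication in finite horizon output feedback. arXiv:2311.08998.

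Burkholder, D.L. and Gundy, R.F. (1970). Extrapolation and interpolation of quasi-linear operators on martingales. *Acta Math.*, 124.

Combes, J.M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 34.

Johannesson, E., Rantzer, A., and Bernhardsson, B. (2011). Optimal linear control for channels with signal-to-noise ratio constraints. *Proc. American Control Conference*.

Lamperski, A. and Doyle, J.C. (2015). The $\mathcal H_2$ control problem for quadratically invariant systems with delays. *IEEE Trans. Automat. Control*, 60.

Langbort, C., Chandra, R.S., and D'Andrea, R. (2004). Distributed control design for systems interconnected over an arbitrary graph. *IEEE Trans. Automat. Control*, 49.

Madjidian, D. and Mirkin, L. (2014). Distributed control with low-rank coordination. *IEEE Trans. Control Netw. Syst.*, 1. arXiv:1310.1025.

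Massei, S. and Saluzzi, L. (2024). On the data-sparsity of the solution of Riccati equations with applications to feedback control. arXiv:2408.16569.

Pisier, G. (1992). Interpolation between $H^p$ spaces and non-commutative generalizations I. *Pacific J. Math.*, 155.

Randrianantoanina, N. (1998). Hilbert transform associated with finite maximal subdiagonal algebras. *J. Austral. Math. Soc. Ser. A*, 65.

Rantzer, A. (2018). Realizability and internal model control on networks. arXiv:1812.07748.

Rice, J.K. and Verhaegen, M. (2009). Distributed control: a sequentially semi-separable approach for spatially heterogeneous linear systems. *IEEE Trans. Automat. Control*, 54.

Rotkowitz, M. and Lall, S. (2006). A characterization of convex problems in decentralized control. *IEEE Trans. Automat. Control*, 51.

Sarason, D. (1967). Generalized interpolation in $H^\infty$. *Trans. Amer. Math. Soc.*, 127.

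Shin, S., Lin, Y., Qu, G., Wierman, A., and Anitescu, M. (2023). Near-optimal distributed linear-quadratic regulator for networked systems. *SIAM J. Control Optim.*, 61. arXiv:2204.05551.

Steentjes, T.R.V., Lazar, M., and Van den Hof, P.M.J. (2020). Scalable distributed and decentralized $\mathscr H_2$ controller synthesis for interconnected linear discrete-time systems. arXiv preprint.

Treil, S. (2012). A remark on the reproducing kernel thesis for Hankel operators. arXiv:1201.0063.

Vamsi, A.S.M. and Elia, N. (2016). Optimal distributed controllers realizable over arbitrary networks. *IEEE Trans. Automat. Control*, 61.

Wiener, N. and Masani, P. (1957). The prediction theory of multivariate stochastic processes I. *Acta Math.*, 98.

Zhou, C. and Matias, J. (2026). Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis. arXiv:2610.11699.
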